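# The price of Lipschitz interpolation in shrinking-ball Q-learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision processes; Q-learning; Interpolation; Convergence rates; Lower bounds

**Abstract.** Hu, Yang, Hu and Peng proved that Q-learning with shrinking-ball averaging converges on continuous state spaces if its interpolating approximators stay uniformly Lipschitz. We determine the supremum of the sup-norm convergence exponents compatible with this assumption, for Lipschitz models on $[0,1]^d$ and learning policies with non-decaying exploration. It is $1/(d+3)$, against the minimax value $1/(d+2)$ for the same algorithm without the assumption. The lower bound covers all deterministic radii and delays, all learning rates driven by the clock and a node's own visits, and all interpolation rules that see the rewards only through the interpolated values. Uniform Hölder regularity is compatible with the minimax exponent exactly up to order $3/4$. With power-law parameters and visit-count learning rates, the worst-case exponent over learning policies is $1/(d+3)$ for $d\le 6$ and $1/(d+\frac12+\sqrt{d+1/4})$ for $d\ge7$.

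## 1. Introduction

When a Markov decision process (MDP) has a continuous state space, a trajectory typically never revisits a state, so a learning algorithm must share information between states. The Q-learning algorithm of Hu, Yang, Hu and Peng [1] does this in two stages. Each visited state–action pair averages the later observations that fall in a shrinking ball around it, an idea from [2]. After a delay, its estimate joins a data set that a function approximator interpolates. An average-reward version is given in [3].

The convergence theorem of [1] dispenses with the non-expansiveness required in [4,5]. It assumes instead that the approximators have uniformly bounded Lipschitz constants. This is a condition on the random output of the algorithm. The analysis in [1] does not establish when it holds, and leaves finite-time performance open.

In this paper, we show that the assumption can be met and find what it costs. For Lipschitz MDPs on $[0,1]^d$ with non-decaying exploration, it is compatible with error $O(t^{-\rho})$ for every $\rho<1/(d+3)$. No choice of parameters and interpolation rule in the class of Section 2.1 makes it compatible with any $\rho>1/(d+3)$. More generally, if the Hölder seminorm of order $\nu$ may grow like $t^\lambda$, the critical exponent is

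$$\rho^*(\nu,\lambda)=\min\Big\{\frac1{d+2},\ \frac{1+2\lambda}{d+4\nu-1}\Big\}.$$

We also find the critical exponent under the parameter restrictions of [1], and for power-law parameters with visit-count learning rates. In the latter case a second obstruction appears from dimension seven on, in the worst case over learning policies.

The following heuristic explains $d+3$. Accuracy $h$ calls for $h^{-d}$ interpolation nodes and balls of radius $h$. Among that many random nodes, two lie about $h^2$ apart. Their balls differ in a fraction $h$ of their $th^d$ observations, so their estimates differ by about $(h/(th^d))^{1/2}$. A Lipschitz interpolant needs this to be $O(h^2)$, which forces $th^{d+3}\gtrsim1$. A proof must also exclude interpolation rules that cancel this difference through the Bellman targets, or that extract more accuracy from fewer nodes.

The closest rate results concern nearest neighbor Q-learning. Up to logarithms, Shah and Xie [6] obtained the rate $t^{-1/(d+3)}$ and the minimax lower bound $t^{-1/(d+2)}$, and Zhao and Lai [7] attained that lower bound. The exponent $1/(d+3)$ in [6] is a guarantee for a different algorithm, whereas here it is a barrier. Algorithm-specific barriers for tabular Q-learning, in terms of the horizon, are proved in [8]. In regression, the laws of robustness in [9,10] bound from below the Lipschitz constant of a function that fits raw noisy labels. Our labels have already been averaged, and their differences at nearby nodes are far smaller than their errors. Lipschitz estimators built from local averages without exact interpolation are studied in [11].

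We remark that the loss comes from the sharp edge of the ball. Smooth kernels are known to pass their regularity on to Q-learning iterates [12]. We show that tapering the ball makes the Lipschitz assumption compatible with every $\rho<1/(d+2)$.

Section 2 describes the algorithm. Section 3 proves the lower bounds and the matching upper bounds. Section 4 examines the parameter values used in [1], and Section 5 concludes.

## 2. Shrinking-ball Q-learning

Consider an MDP with state space $S=[0,1]^d$, finite action set $A$, transition density $p$, mean reward $R$ and discount factor $\beta\in(0,1)$. Its optimal Q-function solves

$$Q^*(s,a)=R(s,a)+\beta\int_S\max_bQ^*(s',b)\,p(s'|s,a)\,ds'.$$

A learning policy $\{\pi_t\}$, possibly history dependent, generates one trajectory from a given state $s_0$. Let $\mathscr F_t$ be the history up to and including $(s_t,a_t)$. The observed reward $\hat R_t$ satisfies $E[\hat R_t|\mathscr F_t]=R(s_t,a_t)$.

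### 2.1. Algorithm description

We call $x=(s_l,a_l)$ the *node born at time $l$*, and identify it with its state when the action is understood. Let $\Lambda_i$ be the set of nodes born before time $i$, and $\Lambda_i(a)$ those with action $a$. For $t>l$, put $I_t(x)=1$ if $a_t=a_l$ and $s_t$ lies in the open ball $B(s_l,r_t)$, and $I_t(x)=0$ otherwise. A time with $I_t(x)=1$ is a *visit* to $x$, and $N_t(x)=\sum_{j=l+1}^tI_j(x)$. For two existing nodes with the same action, a *mismatch* is a visit to exactly one of them.

The algorithm of [1] starts from $\mathbb Q_0=0$ and repeats the following steps.

**Step 1:** Draw $a_t\sim\pi_t(s_t,\cdot)$, observe $\hat R_t$ and $s_{t+1}$, and form

$$Y_t=\hat R_t+\beta\max_b\mathbb Q_t(s_{t+1},b).\tag{1}$$

**Step 2:** Set $Q_t(s_t,a_t)=Y_t$. For $x\in\Lambda_t$, put $\eta_t(x)=\alpha_t(x)I_t(x)$ and

$$Q_t(x)=(1-\eta_t(x))Q_{t-1}(x)+\eta_t(x)Y_t.\tag{2}$$

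**Step 3:** Let $\mathbb Q_{t+1}(\cdot,a_t)$ interpolate the values $Q_t(x)$, $x\in\Lambda_{i_t}(a_t)$. Keep the approximators of the other actions.

A *design* consists of:

- deterministic radii $r_t>0$ and indices $i_t\le t$;
- learning rates $\alpha_t(x)\in[0,1]$ that are measurable functions of $t$, the node, its birth time and its visit record $(I_j(x))_{j\le t}$;
- a measurable rule that returns a continuous interpolant, given $t$, the states and actions observed so far, and the values to be interpolated.

The rule may be nonlinear and arbitrarily ill-conditioned. Splines and exact kriging with hyperparameters fitted to the interpolated data are included. As in Step 3, the rule sees the rewards only through those data, so it cannot run an unrelated learning algorithm on the side.

For two nodes born by time $u$, write $D_j=Q_j(x)-Q_j(y)$, $\eta_j(x,y)=\eta_j(x)-\eta_j(y)$ and $\Pi_{j,v}=\prod_{i=j+1}^v(1-\eta_i(x))$. Subtracting their recursions (2) gives

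$$D_v=\Pi_{u,v}D_u+\sum_{j=u+1}^v\Pi_{j,v}\,\eta_j(x,y)\big(Y_j-Q_{j-1}(y)\big).\tag{3}$$

## 3. Convergence rate analysis

Let $\|\cdot\|$ be the supremum norm. For $0<\nu\le1$, let $[F]_\nu=\sup_{s\ne s'}|F(s)-F(s')|/|s-s'|^\nu$. The letters $c,C$ denote positive constants independent of $t$, and $\asymp$ denotes equality up to such constants. Conditions A1–A6 below are those of [1].

**Assumptions:**

**A1.** $0\le\hat R_t\le R_{max}$, and each $R(\cdot,a)$ is Lipschitz.

**A2.** $p$ is continuous and positive, and $|p(s''|s,a)-p(s''|s',a)|\le K_p(s'')|s-s'|$ with $K_p$ integrable.

**A3.** $\sup_t\max_a[\mathbb Q_t(\cdot,a)]_1<\infty$ w.p.1.

**A4.** $\alpha_t(x)=f(N_t(x))$, where $0<f<1$, $\sum_if(i)=\infty$ and $\sum_if(i)^2<\infty$.

**A5.** $i_t=\lfloor t^{\gamma_1}\rfloor$ with $0<\gamma_1<1$.

**A6.** $r_t$ is non-increasing and $r_t=\Omega(t^{-\gamma_2})$ with $0<\gamma_2<1/(2d)$.

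**A7′.** $\pi_t(s,a)\ge\pi_0$ for a constant $\pi_0>0$.

Condition A7′ implies the exploration condition A7 of [1]. We allow the bound in A3 to depend on the sample path, so our lower bounds also apply if it is required to be deterministic. Conditions A3–A6 are in force only where stated.

We study when the two properties

$$\|\mathbb Q_t-Q^*\|=O(t^{-\rho}),\tag{4}$$

$$\max_a[\mathbb Q_t(\cdot,a)]_\nu=O(t^\lambda)\tag{5}$$

can hold together, where $\rho>0$ and $\lambda\ge0$. Note that A3 implies (5) with $(\nu,\lambda)=(1,0)$.

### 3.1. Lower bounds

Let $A=\{1,2\}$ and $p\equiv1$, and fix any $\beta$. Action 2 pays $5$. Action 1 pays $2+g(s_t)+\xi_t$, where

$$g(s)=\tfrac12\zeta_0s^{(1)}+\sum_{k\ge1}k^{-2}\sum_{K\in\mathcal K_k}\zeta_K\phi_K(s).\tag{6}$$

Here $s^{(1)}$ is the first coordinate, $\mathcal K_k$ is the set of dyadic subcubes of $S$ of side $2^{-k}$, and $\phi_K(s)=\operatorname{dist}(s,\mathbb R^d\setminus K)$. All the variables $\zeta$ and $\xi$ are independent and uniform on $[-1,1]$. Such bump constructions are standard in nonparametric lower bounds [13].

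Every realization of $g$ is 3-Lipschitz with $|g|\le1$, so it defines an MDP $M_g$ satisfying A1 and A2. We have

$$Q^*(s,1)=2+g(s)+\frac{5\beta}{1-\beta}\le Q^*(s,2)-2.$$

Call a policy *simple* if it satisfies A7′ and $\pi_t(s,\cdot)$ is a fixed function of $t$, $s$ and the greedy action of $\mathbb Q_t(s,\cdot)$. This includes epsilon-greedy policies and all policies fixed in advance that satisfy A7′. Throughout this subsection the policy is simple.

By Ball's theorem [14], every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence, for finitely many independent uniform variables $U_j$ on $[-1,1]$ and any constant $b$,

$$P\Big(\Big|b+\sum_jv_jU_j\Big|\le u\Big)\le\frac{\sqrt2\,u}{\|v\|_2}.\tag{7}$$

We first remove the feedback through (1). A *frozen run* is specified by an integer $T\ge1$ and a prescribed list $z$ of the first $T$ states, actions and rewards. From time $T$ on, it uses action 2 in place of both the maximizer in (1) and the greedy action in the policy. The function $g$ keeps the law (6). By the *path* we mean the sequence of states and actions.

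**Lemma 1.** *Let $G$ be an event, defined in terms of $g$ and $\{\mathbb Q_t\}$, on which $\|\mathbb Q_t-Q^*\|\to0$. If $G$ has probability zero in every frozen run, then for almost every $g$ it has probability zero in the true run on $M_g$.*

*In a frozen run, the pairs $(s_j,a_j)$, $j\ge T$, are independent of each other and of $(\zeta,\xi)$, and $P(s_j\in ds,a_j=1)=\psi_j(s)\,ds$ with $\pi_0\le\psi_j\le1$. Every action-1 node satisfies*

$$Q_t(x)=H_t(x)+\sum_{j=T}^tw_{t,j}(x)\big(g(s_j)+\xi_j\big),\tag{8}$$

*where $H_t(x)$ and the weights $w_{t,j}(x)\ge0$ are functions of the path. If $x$ is born at or after $T$, its weights sum to one.*

**Proof.** On $G$, action 2 is eventually greedy everywhere. So, for some $T$, the true run coincides with the run in which the two replacements are made from time $T$ on.

Given $g$, the list $z$ in that run has density at most one with respect to a finite measure $\mu$ that does not depend on $g$. Take Lebesgue measure for states after $s_0$, counting measure for actions, and Lebesgue measure on $[0,4]$ plus a unit mass at $5$ for rewards. The probability of $G$ in that run is thus at most $\int P_z(G)\,\mu(dz)=0$, where $P_z$ is the law of the frozen run. Sum over $T$ and apply Fubini's theorem.

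In a frozen run, the policy after $T$ is fixed in advance, which gives the law of the path. By induction, all action-2 estimates and approximators are functions of the path, and hence so is $Y_j-\hat R_j$. Expanding (2) gives (8) with

$$w_{t,j}(x)=\eta_j(x)\prod_{i=j+1}^t(1-\eta_i(x)),$$

where we set $\eta_j(x)=1$ at the birth of $x$ and $\eta_j(x)=0$ before it. ∎

From now on we work in a frozen run. An event indexed by $t$ is *negligible* if its probability is $O(t^{-c})$. By the Borel–Cantelli lemma, w.p.1 it occurs for only finitely many $t$ that are powers of two.

Fix $\sigma>0$ and $0<\epsilon<\sigma/2$. For large $t$, define $k$, $h$, $m$ and $\delta$ by

$$h=2^{-k}\in[t^{-\sigma},2t^{-\sigma}),\qquad m=h^{-d},\qquad\delta=h^2t^{2\epsilon},$$

and let

$$\mathcal A_t=\big\{a_t=1,\ \|\mathbb Q_{t+1}(\cdot,1)-Q^*(\cdot,1)\|\le ht^{-\epsilon}\big\}.$$

The next result shows that no interpolation rule reaches this accuracy with few nodes. Its volume comparison is an elementary form of an inequality of Rogers and Shephard [15].

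**Lemma 2.** *Along the times with $i_t\le m/2$, the event $\mathcal A_t$ is negligible.*

**Proof.** Condition on everything except $\zeta=(\zeta_K)_{K\in\mathcal K_k}$, which is uniform on $U=[-1,1]^m$. By (8), the interpolated values are an affine function of $\zeta$ whose linear part has a kernel $V$ of dimension $n\ge m/2$.

At the center of $K$, the value of $Q^*(\cdot,1)$ is a known constant plus $k^{-2}h\zeta_K/2$. On $\mathcal A_t$, the interpolated values therefore determine every $\zeta_K$ to within $u=2k^2t^{-\epsilon}$. Let $E\subseteq U$ be the set of $\zeta$ for which $\mathcal A_t$ holds. Two points of $E$ in the same translate of $V$ differ by an element of $2u(U\cap V)$. If $U'$ is the projection of $U$ onto $V^\perp$, it follows that

$$\operatorname{vol}_m(E)\le(2u)^n\operatorname{vol}_n(U\cap V)\operatorname{vol}_{m-n}(U').$$

The set $2U\supseteq U+(U\cap V)$ contains a translate of $U\cap V$ above every point of $U'$. So the product of the last two volumes is at most $2^m\operatorname{vol}_m(U)$. Thus $P(\mathcal A_t)\le(8u)^{m/2}$ for large $t$. ∎

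With more nodes, the interpolation set contains a close pair.

**Lemma 3.** *Outside a negligible event, there are action-1 nodes $x$ and $y$, born in $[T,m/8)$ and $[m/4,m/2)$ respectively, and a cube $K\in\mathcal K_k$ such that*

$$x\in[\tfrac14,\tfrac34]^d,\qquad\phi_K(x)\ge h/4,\qquad\delta/2\le|x-y|\le\delta.$$

*The birth of $y$ is a stopping time, and the path up to that time determines $x$ and $y$.*

**Proof.** There are $2^{-d}m$ cubes of $\mathcal K_k$ in $[\frac14,\frac34]^d$. Each has a core $\{\phi_K\ge h/4\}$ of volume $2^{-d}/m$, which receives an action-1 node during $[T,m/8)$ with probability at least $c$. Changing one pair $(s_j,a_j)$ changes the number of occupied cores by at most one. By the bounded differences inequality, at least $cm$ cores are occupied outside a negligible event.

Around the first such node in each occupied core, draw the shell with radii $\delta/2$ and $\delta$. Since $\delta<h/4$, the shells are disjoint and have total volume at least $cm\delta^d$. Let $y$ be the first action-1 node born in one of them at or after time $m/4$, and let $x$ be the center of that shell. The probability that $y$ is not born before $m/2$ is at most $\exp(-cm^2\delta^d)=\exp(-ct^{2\epsilon d})$. ∎

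For this pair, write $w_j=w_{t,j}(x)$ and

$$J=\{j\in[m/2,t]:\ I_j(x)=1,\ r_j\le ht^\epsilon\}.$$

Let $\mathscr G$ be generated by the path before time $m/2$ and the indicators $I_j(x)$, $j\ge m/2$. By the definition of a design, $J$ and the $w_j$ are $\mathscr G$-measurable. Given $\mathscr G$, the states at visits $j\ge m/2$ are independent, with densities proportional to $\psi_j$ on $B(x,r_j)\cap S$.

Next, we show that accuracy forces the estimate at $x$ to be a local average, whatever the radii and learning rates are.

**Lemma 4.** *Along the times with $i_t>m/2$, outside a negligible event, $\mathcal A_t$ implies*

$$\max_jw_j\le h,\qquad\sum_{j\in J}w_j\ge\tfrac18,\qquad|J|\le t^{1+(d+1)\epsilon}h^d.\tag{9}$$

**Proof.** The node $x$ is interpolated, so $\mathcal A_t$ implies $|Q_t(x)-Q^*(x,1)|\le ht^{-\epsilon}$. Condition on the path. If some $w_j>h$, then (7), applied to $\xi_j$, bounds the probability of this by $Ct^{-\epsilon}$. This gives the first claim.

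The coefficient of $\zeta_K$ in $Q_t(x)-Q^*(x,1)$ is $k^{-2}\big(\sum_jw_j\phi_K(s_j)-\phi_K(x)\big)$. Recall that $\phi_K\le h/2$ and $\phi_K(x)\ge h/4$. If the states in $K$ carry total weight less than $1/4$, this coefficient has absolute value at least $k^{-2}h/8$. Then (7) bounds the conditional probability of $\mathcal A_t$ by $Ck^2t^{-\epsilon}$. We may therefore assume that the states in $K$ carry weight at least $1/4$.

By Chernoff's bound and a union bound, outside a negligible event no cube of $\mathcal K_k$ contains more than $t^\epsilon$ of the first $m/2$ states. Those in $K$ then carry weight at most $ht^\epsilon\le1/16$.

For a visit $j\ge m/2$ with $r_j>ht^\epsilon$, we have $P(s_j\in K|\mathscr G)\le Ct^{-\epsilon d}$. By Markov's inequality, outside a negligible event the visits of this kind that land in $K$ carry weight at most $1/16$. The remaining weight belongs to $J$, which gives the second claim. The third follows from $E|J|\le Ct(ht^\epsilon)^d$ and Markov's inequality. ∎

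A local average cannot avoid the thin region that lies in one ball but not in the other.

**Lemma 5.** *Outside a negligible event, (9) implies*

$$\sum_j\big(w_{t,j}(x)-w_{t,j}(y)\big)^2\ge c\,t^{-1-(d+1)\epsilon}h^{1-d}.$$

**Proof.** Condition on $\mathscr G$ and assume (9). For $j\in J$, the ball $B(x,r_j)$ lies in $S$, and a fraction at least $c\min\{1,\delta/r_j\}$ of it lies outside $B(y,r_j)$. So $j$ is a mismatch with probability at least $q=cht^\epsilon$. Using auxiliary randomness, choose independent Bernoulli$(q)$ variables $\chi_j$, $j\in J$, such that $\chi_j=1$ only at mismatches. At those times $w_{t,j}(y)=0$.

The sum $Z=\sum_Jw_j\chi_j$ has mean $\bar Z\ge q/8$ and variance at most $h\bar Z$. By the inequalities of Chebyshev and Markov, we have $Z\ge q/16$ and $\sum_J\chi_j\le t^\epsilon q|J|$ except with probability $O(t^{-\epsilon})$. The Cauchy–Schwarz inequality then yields

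$$\sum_Jw_j^2\chi_j\ge\frac{(q/16)^2}{t^\epsilon q|J|}\ge\frac{ch}{|J|},$$

and the bound on $|J|$ in (9) completes the proof. ∎

We now arrive at the main lower bound.

**Theorem 1.** *Fix any design and any simple policy. The following statements hold on $M_g$ for almost every $g$.*

*(a) If $\rho>\rho^*(\nu,\lambda)$, then (4) and (5) hold together with probability zero.*

*(b) Property (4) alone has probability zero in each of these cases: $\rho>1/(d+2)$; $i_t=O(t^{\gamma_1})$ with $0<\gamma_1<\rho d$; $r_t=\Omega(t^{-\gamma_2})$ with $0<\gamma_2<\rho$.*

**Proof.** By Lemma 1 it suffices to treat a frozen run. Choose $\sigma<\rho$ so that the strict inequality assumed for $\rho$ also holds for $\sigma$, and then take $\epsilon<\rho-\sigma$ sufficiently small. W.p.1, $a_t=1$ for infinitely many powers of two. If (4) holds, $\mathcal A_t$ occurs at all but finitely many of these.

For (b), it is thus enough to show that $\mathcal A_t$ is negligible. If $\gamma_1<\sigma d$, this is Lemma 2. In the other cases, Lemmas 2 and 4 allow us to assume $i_t>m/2$ and (9). If $\gamma_2<\sigma-\epsilon$, then $J$ is empty for large $t$, which contradicts (9). Finally, (9) gives $\sum_jw_j^2\ge1/(64|J|)$. By (7), the probability of $\mathcal A_t$ given the path is then at most $C(t^{1+(d+1)\epsilon}h^{d+2})^{1/2}$. This is $O(t^{-c})$ when $\sigma>1/(d+2)$.

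For (a), by (b) we may assume $\sigma(d+4\nu-1)>1+2\lambda$. It is enough to show that

$$\mathcal A_t\cap\{[\mathbb Q_{t+1}(\cdot,1)]_\nu\le t^{\lambda+\epsilon}\}$$

is negligible. By Lemmas 2–5, we may assume $i_t>m/2$ and condition on a path satisfying the conclusion of Lemma 5. Both $x$ and $y$ are interpolated, so the event implies $|Q_t(x)-Q_t(y)|\le t^{\lambda+\epsilon}\delta^\nu$. By (8) and (7), applied to the $\xi_j$, this has probability at most

$$Ct^{\lambda+\epsilon}\delta^\nu\big(t^{1+(d+1)\epsilon}h^{d-1}\big)^{1/2}\le C\big(t^{1+2\lambda-\sigma(d+4\nu-1)+(d+7)\epsilon}\big)^{1/2}=O(t^{-c}).\qquad∎$$

Visit-count learning rates create a second obstruction, because two close nodes of different ages weight their common observations differently. Call a design *polynomial* if it satisfies A4 and A5 with

$$f(N)=c_0(N+N_0)^{-\omega},\quad\tfrac12<\omega\le1,\qquad r_t=c_1t^{-\gamma_2},\quad0<\gamma_2<1/d.$$

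Its interpolation rule is arbitrary. Let

$$\rho_d=\frac1{d+\frac12+\sqrt{d+1/4}},$$

which is the root of $(1-\rho d)^2=\rho$ in $(0,1/d)$. Note that $\rho_d<1/(d+3)$ exactly when $d\ge7$.

**Theorem 2.** *Let $d\ge7$ and $\rho>\rho_d$. For every polynomial design there is a policy, fixed in advance and with $\pi_t\ge1/4$, with the following property. For almost every $g$, (4) and (5) with $(\nu,\lambda)=(1,0)$ hold together on $M_g$ with probability zero.*

**Proof.** Choose $\sigma$ with $\rho_d<\sigma<\min\{\rho,1/(d+3)\}$. By Theorem 1(b), we may assume $\gamma_1>\sigma d$ and $\gamma_2>\sigma$. Put

$$\kappa=1-\gamma_2d,\qquad r=r_t,\qquad\alpha=t^{-\omega\kappa},\qquad\theta=(m/t)^\kappa.$$

Then $\theta r\asymp t^{-\gamma_2-\kappa(1-\sigma d)}$. Since $d(1-\sigma d)>1$, the quantity $\gamma_2+\kappa(1-\sigma d)$ decreases in $\gamma_2$. It is therefore at most $\sigma+(1-\sigma d)^2<2\sigma$. For sufficiently small $\epsilon<\omega\kappa$ and large $t$, we obtain

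$$\delta\le t^{-3\epsilon}\theta r.\tag{10}$$

Let $\ell=\lceil t^{-\epsilon}\alpha^{-1}r^{-d}\rceil=O(t^{1-\epsilon})$. After each large power of two $t$, consider the three windows $(t+i\ell,t+(i+1)\ell]$, $i=0,1,2$. In these windows the policy takes action 1 with probabilities

$$\tfrac12,\qquad\tfrac12+\tfrac14\sin(s^{(1)}/r),\qquad\tfrac12+\tfrac14\cos(s^{(1)}/r),$$

respectively. At all other times it takes action 1 with probability $1/2$.

Work in a frozen run, take $x,y$ from Lemma 3, and put $z_j=s_j^{(1)}-x^{(1)}$. Let $\mu_i$ be the mean of $s^{(1)}-x^{(1)}$ under the density on $B(x,r)$ proportional to the action probability in window $i$. By symmetry of the ball,

$$\mu_0=0,\qquad|\mu_1|\ge cr|\cos(x^{(1)}/r)|,\qquad|\mu_2|\ge cr|\sin(x^{(1)}/r)|.$$

Consequently, for every real $X$,

$$\max_i|\mu_i-X|\ge c(r+|X|).\tag{11}$$

The following hold outside a negligible event.

1. Up to the birth of $y$, the node $x$ has $\Delta\asymp m^\kappa=\theta t^\kappa$ visits. Also $N:=N_t(x)\asymp t^\kappa$. This follows from Chernoff's bound and a union bound over the nodes born before $m/8$. For the lower bound on $\Delta$, count the visits in $[m/8,m/4)$.
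2. Window $i$ contains $V_i\asymp t^{-\epsilon}/\alpha$ visits to $x$, over which the $z_j$ average $\mu_i+o(r)$. This follows from Chebyshev's inequality, since $t^{-\epsilon}/\alpha$ is a positive power of $t$ and $r_j/r\to1$ in the windows.
3. There are $o(\Delta)$ mismatches up to time $2t$, and $o(\theta V_i)$ in window $i$. Indeed, time $j$ is a mismatch with probability $O(\delta r_j^{d-1})$. The expected counts are $O(t^\kappa\delta/r)$ and $O(t^{-\epsilon}\delta/(\alpha r))$, so (10) and Markov's inequality apply.

Throughout the windows we thus have $N_j(x)=(1+o(1))N$ and $N_j(x)-N_j(y)=(1+o(1))\Delta=o(N)$. At a common visit, the mean value theorem gives

$$\eta_j(x,y)=-(1+o(1))\Gamma,\qquad\Gamma=|f'(N)|\Delta\asymp\alpha\theta.$$

Let $X_j(\cdot)=\sum_nw_{j,n}(\cdot)z_n$ and $Z_j=X_j(x)-X_j(y)$. These obey (2) and (3) with $z_j$ in place of $Y_j$. Put $X=X_t(y)$ and $M=r+|X|$. The gains $\eta_j$ of both nodes sum to $O(t^{-\epsilon})$ over the windows, so there $\Pi_{j,v}=1-o(1)$ and $X_{j-1}(y)=X+o(M)$. Each mismatch contributes $O(\alpha M)$ to (3). If window $i$ is $(u,v]$, it follows that

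$$Z_v-\Pi_{u,v}Z_u=-\Gamma V_i\big(\mu_i-X+o(M)\big).$$

By (11) and (10), some window endpoint $v$, determined by the path, has $|Z_v|\ge ct^{-\epsilon}\theta r\ge ct^{2\epsilon}\delta$.

The coefficient of $\zeta_0$ in $Q_v(x)-Q_v(y)$ is $Z_v/2$. So (7) gives $|Q_v(x)-Q_v(y)|\ge t^\epsilon\delta$ outside a negligible event. Outside another, action 1 is taken during $[t/2,t]$. Since $\gamma_1>\sigma d$, the function $\mathbb Q_{v+1}(\cdot,1)$ then interpolates both values, and its Lipschitz constant is at least $t^\epsilon$. The Borel–Cantelli lemma and Lemma 1 complete the proof. ∎

### 3.2. Matching upper bounds

We return to a general MDP and policy satisfying A1, A2 and A7′. By [1, Lemma 1], each $Q^*(\cdot,a)$ is Lipschitz, say with constant $L_Q$.

We use a Whitney-type interpolation rule, in the manner of [16]. Given values $F$ on a finite set $X$, extend $F$ to $\mathbb R^d$ by its value at a nearest node. Let $(\mathcal IF)(s)$ be the mean of this extension over $B(s,\varrho(s))$, where $\varrho(s)=\operatorname{dist}(s,X)$. Set $\mathcal IF=F$ on $X$, and $\mathcal IF=0$ if $X$ is empty.

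**Lemma 6.** *For nonempty $X$, the value $(\mathcal IF)(s)$ is a convex combination of values at nodes within $3\varrho(s)$ of $s$. Moreover $[\mathcal IF]_\nu\le C[F]_\nu$, where $C$ depends only on $d$.*

**Proof.** Every point of $B(s,\varrho(s))$ is within $2\varrho(s)$ of $X$, which gives the first claim. Let $u=|s-s'|$, and note that $|\varrho(s)-\varrho(s')|\le u$. If $\varrho(s)\le2u$, each node used at $s$ is within $16u$ of each node used at $s'$, and the bound follows.

Otherwise, all nodes used lie within $5\varrho(s)$ of $s$. The uniform laws on the two balls are at total variation distance at most $Cu/\varrho(s)$. The two values then differ by at most $C(u/\varrho(s))[F]_\nu\varrho(s)^\nu\le C[F]_\nu u^\nu$. ∎

Fix $\rho<1/(d+2)$ and put $\kappa=1-\rho d>2\rho$. Take $\epsilon>0$ so small that $\gamma_1:=(\rho+\epsilon)d<1$ and $\kappa-\epsilon>\max\{2\rho+3\epsilon,\kappa/2\}$. We use the rule $\mathcal I$ with $r_t=t^{-\rho}$, $i_t=\lfloor t^{\gamma_1}\rfloor$, and either

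$$\alpha_t(x)=(t+1)^{-(\kappa-\epsilon)}\ \ \text{(clock rates)}\qquad\text{or}\qquad\alpha_t(x)=(N_t(x)+1)^{-(1-\epsilon/\kappa)}\ \ \text{(count rates)}.$$

By induction and Lemma 6, all estimates stay in $[0,R_{max}/(1-\beta)]$.

For a large time $t$, we now write $r=t^{-\rho}$, $\alpha=t^{-(\kappa-\epsilon)}$ and $\ell=\lceil t^{1-\epsilon}\rceil$. Then $\ell r^d\asymp1/\alpha$ and $\sqrt\alpha\ln^2t\le r$. A *block* is a set of $\ell$ consecutive times in $[t/4,t]$. Put $\theta=0$ for clock rates and $\theta=t^{-\kappa(1-\gamma_1)}$ for count rates. Finally, let

$$W_j=\hat R_j+\beta\max_bQ^*(s_{j+1},b)-Q^*(s_j,a_j).$$

The following lemma collects the probabilistic estimates.

**Lemma 7.** *With probability at least $1-Ct^{-2}$, the following hold for all blocks and all $x,y\in\Lambda_{i_t}$ with the same action and $\delta:=|x-y|\le r$, including $x=y$.*

*(a) Every state is within $r$ of $\Lambda_{i_j}(a)$, for all $a$ and $j\ge t/4$.*

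*(b) On a block, $\eta_j(x)\le C\alpha$ and $c\le\sum_j\eta_j(x)\le C$.*

*(c) On a block,*
$$\sum_j|\eta_j(x,y)|\le C(\delta/r+\theta+\alpha\ln t),\qquad\sum_j\eta_j(x,y)^2\le C\alpha(\delta/r+\theta^2+\alpha\ln t).$$

*(d) For $t/4\le u<v\le t$, and for $G_j=\eta_j(x)$ or $G_j=\eta_j(x,y)$,*
$$\Big|\sum_{j=u+1}^v\Pi_{j,v}G_jW_j\Big|\le C\sqrt{\ln t}\,\Big(t^{-4}+\sum_{j=u+1}^vG_j^2\Big)^{1/2}.$$

**Proof.** By A2 and A7′, $P(s_j\in E,a_j=a|\mathscr F_{j-1})\asymp\operatorname{vol}(E)$ uniformly over measurable $E\subseteq S$. Chernoff's bounds therefore apply to all the counts below, conditionally on the history at the births of the nodes involved. We take a union bound over polynomially many events.

For (a), partition $S$ into $O(r^{-d})$ equal cubes of diameter at most $r$. A given cube misses $\Lambda_{i_{\lceil t/4\rceil}}(a)$ with probability at most $\exp(-ct^{\epsilon d})$.

Each node has $\asymp1/\alpha$ visits in each block, and $N_j(x)\asymp t^\kappa$ on $[t/4,t]$. Hence $\alpha_j(x)\asymp\alpha$ for both kinds of rates, and (b) follows.

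The symmetric difference of the two balls at time $j$ has volume $O(\delta r_j^{d-1})$. A block thus has at most $C(\delta/(r\alpha)+\ln t)$ mismatches, each with $|\eta_j(x,y)|\le C\alpha$. At common visits, $\eta_j(x,y)=0$ for clock rates. For count rates, each node has at most $C\theta t^\kappa$ visits before time $i_t$, and there are at most $C(t^\kappa\delta/r+\ln t)$ mismatches in $[i_t,t]$. So $|N_j(x)-N_j(y)|\le Ct^\kappa(\theta+\delta/r)$, and at common visits $|\eta_j(x,y)|\le C\alpha(\theta+\delta/r)$. This gives (c).

For (d), $W_j$ is bounded with $E[W_j|\mathscr F_j]=0$, and $G_j$ is $\mathscr F_j$-measurable. On a fixed interval, Hoeffding's exponential supermartingale gives

$$P\Big(\Big|\sum G_jW_j\Big|>C\sqrt{V\ln t},\ \sum G_j^2\le V\Big)\le t^{-8}.$$

Take a union bound over intervals, nodes, and $V=2^it^{-4}\le2t$ with $i\ge0$. This proves (d) without the factors $\Pi_{j,v}$. These factors lie in $[0,1]$ and are non-decreasing in $j$. Summation by parts therefore bounds the weighted sum by $\max_{u<n\le v}|\sum_{j=n}^vG_jW_j|$. ∎

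We next bound the error and the differences between nearby estimates. The first part quantifies the stagewise contraction argument of [17], which is also used in [1].

**Lemma 8.** *For large $t$, on the event of Lemma 7, we have $\|\mathbb Q_{t+1}-Q^*\|\le Cr$. Moreover, all $x,y\in\Lambda_{i_t}$ with the same action satisfy, with $\delta=|x-y|$,*

$$|Q_t(x)-Q_t(y)|\le C\Big(\delta+r\theta+\big(\sqrt{\alpha\delta/r}+\alpha\big)\ln^2t\Big).\tag{12}$$

**Proof.** For $j\ge t/4$, let $e_j=\max_{x\in\Lambda_{i_t}}|Q_j(x)-Q^*(x)|$. By Lemma 7(a) and (b), every action is taken in every block. So for $t/2\le j\le t+1$, each $\mathbb Q_j(\cdot,a)$ was rebuilt after time $t/4$, and the estimates for action $a$ have not changed since. Lemma 6 gives

$$\|\mathbb Q_j-Q^*\|\le e_{j-1}+3L_Qr.\tag{13}$$

Suppose that $j\in[t/2,t]$ is a visit to $x$, or to a node with the same action within $r$ of $x$. Then (1) and (13) imply

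$$|Y_j-Q^*(x)-W_j|\le\beta e_{j-1}+Cr.\tag{14}$$

Let $n=\lceil\ln^2t\rceil$, and expand (2) over $(v-n\ell,v]$, where $t/2+n\ell\le v\le t$. By Lemma 7(b), the initial error is multiplied by at most $e^{-cn}$. By (b) and (d), the noise contributes at most $C\sqrt\alpha\ln^2t\le Cr$. The weights sum to at most one, so (14) yields

$$e_v\le\beta\max_{v-n\ell\le j<v}e_j+Cr.$$

Iterate this $n$ times. Since $n^2\ell=o(t)$ and $\beta^n=o(r)$, we get $e_v\le Cr$ on $[3t/4,t]$. The first claim follows from (13).

If $\delta>r$, then $|D_t|\le L_Q\delta+2e_t\le C\delta$. If $\delta\le r$, apply (3) on $(t-n\ell,t]$. Its first term is $O(e^{-cn})$. By (14), $Y_j-Q_{j-1}(y)=W_j+O(r)$ whenever $\eta_j(x,y)\ne0$.

On the $i$th block from the end we have $\Pi_{j,t}\le e^{-c(i-1)}$. By Lemma 7(c), the $O(r)$ terms therefore total at most $Cr(\delta/r+\theta+\alpha\ln t)$. By (c) and (d), the noise terms total at most $C(\sqrt{\alpha\delta/r}+\sqrt\alpha\,\theta+\alpha)\ln^2t$. Since $\sqrt\alpha\ln^2t\le r$, we obtain (12). ∎

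**Theorem 3.** *Assume A1, A2 and A7′, and let $\rho<1/(d+2)$. Both designs above satisfy*

$$P\big(\|\mathbb Q_{t+1}-Q^*\|>Ct^{-\rho}\big)\le Ct^{-2},$$

*and hence (4) w.p.1. For sufficiently small $\epsilon$, depending only on $d,\rho,\nu,\lambda$, the following also hold.*

*(a) With clock rates and $\rho<\rho^*(\nu,\lambda)$, property (5) holds w.p.1. In particular, A3 holds if $\rho<1/(d+3)$.*

*(b) With count rates and $\rho<\min\{1/(d+3),\rho_d\}$, A3 holds.*

*(c) With clock rates, if (2) is modified to use the tapered gain $\eta_t(x)=\alpha_t(x)I_t(x)(1-|s_t-x|/r_t)$, then the error bound and A3 both hold.*

**Proof.** The error bound follows from Lemmas 7 and 8. By the Borel–Cantelli lemma, w.p.1 the conclusions of Lemma 8 hold for all large $t$.

The probability that two of the first $i_{2t}$ states lie within $t^{-2\rho-3\epsilon}$ of each other is at most $Ct^{2\gamma_1-(2\rho+3\epsilon)d}=Ct^{-\epsilon d}$. Apply the Borel–Cantelli lemma along powers of two. W.p.1, for all large $t$, distinct nodes of $\Lambda_{i_t}$ are at distance

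$$\delta\ge t^{-2\rho-3\epsilon}\ge\alpha\ln^2t.\tag{15}$$

For (a), we may assume $\nu\ge1/2$, because smaller $\nu$ follow from the case $(1/2,0)$. By (15),

$$\frac{\alpha\delta}{r}\le\delta^{2\nu}\,t^{\rho(d+4\nu-1)-1+4\epsilon},$$

and the last exponent is below $2\lambda$ for small $\epsilon$. Since $\theta=0$, the right side of (12) is at most $Ct^\lambda\delta^\nu$. Lemma 6 gives (5). Each of the finitely many earlier approximators is Lipschitz by Lemma 6, so A3 follows when $(\nu,\lambda)=(1,0)$.

For (b), the only additional term is $r\theta=t^{-\rho-\kappa(\kappa-\epsilon d)}$. The condition $\rho<\rho_d$ means $\kappa^2>\rho$. For small $\epsilon$, (15) then gives $r\theta\le\delta$.

For (c), Lemma 7(b) persists, as is seen by counting visits to balls of half the radius. Parts (a) and (d) and the error bound are unchanged. The tapered gain satisfies $|\eta_j(x,y)|\le C\alpha\delta/r$ at every visit to $x$ or $y$. The two sums in Lemma 7(c) are thus at most $C\delta/r$ and $C\alpha\delta^2/r^2$. The proof of Lemma 8, together with (15), now gives

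$$|D_t|\le C\delta\big(1+r^{-1}\sqrt\alpha\ln^2t\big)+Ct^{-1}\le C\delta,$$

and Lemma 6 yields A3. ∎

Say that a design *attains* $\rho$ under a regularity condition if that condition and (4) hold w.p.1 for every MDP and policy satisfying A1, A2 and A7′. Combining the two subsections gives the exact exponents.

**Theorem 4.** *The supremum of the attainable exponents is as follows.*

| Designs | Regularity required | Supremum of $\rho$ |
|---|---|---|
| All | None | $1/(d+2)$ |
| All | (5) | $\rho^*(\nu,\lambda)$ |
| All | A3 | $1/(d+3)$ |
| Polynomial | A3 | $\min\{1/(d+3),\rho_d\}$ |
| Satisfying A4–A6 | A3 | $\min\{1/(d+3),1/(2d)\}$ |

**Proof.** The first three rows follow from Theorems 1 and 3. The fourth follows from Theorems 1(a), 2 and 3(b), because the count design is polynomial.

In the last row, Theorem 1 shows that no larger exponent is attainable. Conversely, if $\rho<\min\{1/(d+3),1/(2d)\}$, then $(1-\rho d)^2>1/4>\rho$, so $\rho<\rho_d$. Theorem 3(b) applies, and its design satisfies A4–A6. ∎

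In particular, bounded Hölder seminorms are compatible with the minimax exponent exactly when $\nu\le3/4$, in every dimension. Lipschitz constants of order $t^\lambda$ are compatible with it exactly when $\lambda\ge1/(2d+4)$.

## 4. An illustrative example

The experiment in [1] takes $d=4$, $\gamma_1=0.98$, $f(N)=N^{-0.501}$, $r_t=\ln100/\ln(100+t)$ and an epsilon-greedy policy. On our models, these values make A3 incompatible with uniform convergence at any rate.

**Proposition 1.** *Use these parameters and any interpolation rule allowed in Section 2.1. For almost every $g$, w.p.1 on $M_g$, either $\mathbb Q_t$ does not converge uniformly to $Q^*$, or $[\mathbb Q_t(\cdot,1)]_1$ is not $O(t^{1/5})$.*

**Proof.** Work in a frozen run, and apply Lemma 3 with $\sigma=0.245$ and $\epsilon=0.001$. Then $m\asymp t^{0.98}$, $m/2\le i_t$ and $\delta\asymp t^{-0.488}$. Up to time $t$, each step visits an existing action-1 node with probability $t^{-o(1)}$, and is a mismatch of $x,y$ with probability $O(\delta)$. By the bounds of Chernoff and Markov, outside a negligible event:

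- $x$ has at least $t^{0.98-o(1)}$ visits before $y$ is born;
- there are at most $t^{0.52}$ mismatches up to time $t$, and $N:=N_t(y)=t^{1-o(1)}$;
- the last $\lfloor t^{0.48}\rfloor$ steps contain no mismatch and $n=t^{0.48-o(1)}$ visits.

Thus $N_t(x)=N+\Delta\le t$ with $\Delta\ge t^{0.98-o(1)}$. The visit that is followed by exactly $i<n$ further visits has weight $F_i(N)$ at $y$ and $F_i(N+\Delta)$ at $x$, where

$$F_i(u)=f(u-i)\prod_{j=0}^{i-1}\big(1-f(u-j)\big).$$

Since $nf(N-n)\to0$, logarithmic differentiation gives $F_i'(u)=-(0.501+o(1))u^{-1.501}$ uniformly on $[N,t]$. Each of these $n$ pairs of weights therefore differs by at least $t^{-0.521-o(1)}$. The two weight vectors are at Euclidean distance at least $t^{-0.281-o(1)}$.

By (7), outside a negligible event,

$$|Q_t(x)-Q_t(y)|\ge t^{-0.283}\ge ct^{0.205}|x-y|.$$

W.p.1 this holds at all large powers of two, and $a_t=1$ at infinitely many of them. Lemma 1 completes the proof. ∎

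This does not conflict with the numerical results in [1]. They concern a different MDP and use stochastic kriging, which need not interpolate exactly. For $d=4$, Theorem 4 gives the exponent $1/8$ under A3–A6, $1/7$ under A3 alone, and $1/6$ without A3.

## 5. Conclusions

We have determined how fast shrinking-ball Q-learning can converge while its interpolants remain regular. For the designs of Section 2.1 and non-decaying exploration, the Lipschitz assumption of [1] costs exactly one dimension in the exponent. Power-law visit-count designs lose more from dimension seven on. Clock rates remove this second loss, and tapering the ball removes the first as well.

Our results concern exponents, and do not settle logarithmic factors or the critical exponents themselves. The lower bounds concern estimation of $Q^*$ over all actions, as in [1], and not the quality of the greedy policy. Theorem 2 uses a time-varying policy. For $d\ge7$ and without A6, the best exponent for visit-count rates under a stationary policy, or with schedules that are not power laws, lies between $\rho_d$ and $1/(d+3)$. Its exact value remains open.
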